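# Non-monotone Submodular Bandits When Only the Running Average Is Submodular

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained combinatorial bandits whose rewards are *submodular on average*: every running average of the mean rewards is submodular, while a single round may be any function with values in $[0,1]$. This model contains the stochastic and the adversarial models of submodular bandits, in both of which the optimal approximation ratio is $\frac12$. We prove that its own optimal ratio lies strictly between $\frac14$, the ratio of a random set, and $\frac12$. Under full-bandit feedback, our algorithm Randomized Threshold Learning (RTL) has $0.28$-regret $\tilde{\mathcal O}((nT)^{2/3})$ for $n$ arms and horizon $T$, and no ratio above $\frac{32}{65}$ is attainable. Under full information, $0.36$ is attainable, and $\frac12$ still is not. If only the final average is submodular, the optimal ratio is exactly $\frac14$.

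## 1 Introduction

In a combinatorial bandit, an agent repeatedly plays a subset of $n$ arms. Under *full-bandit* feedback it sees one noisy number, the reward of that subset. Since there are $2^n$ actions, learning requires structure. A standard choice is submodularity: the marginal value of an arm does not increase as the set grows.

This structure has been imposed in two ways. The adversarial model lets the reward change, but requires it to be submodular in every round. The stochastic model of Fourati et al. (2023) allows arbitrary realizations, provided that they share one submodular mean. Those authors observe that neither model contains the other. Both admit the optimal offline ratio $\frac12$.

This suggests that submodularity is needed only after averaging. We ask whether that remains true when the average is taken over time.

**Definition 1.** A sequence of random set functions $f_1,\dots,f_T$ is *submodular on average* if $\frac1t\sum_{s\le t}\mathbb Ef_s$ is submodular for every $t\le T$.

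For example, suppose that the arms are people, and that in each round one person joins a group. Let $f_t(S)=1$ if this arrival makes the group contain members of both $S$ and its complement for the first time, and let $f_t(S)=0$ otherwise. Every running sum is a hypergraph cut function, hence submodular. However, when person 3 joins $\{1,2\}$, we have $f_t(\{1,2\})=1$ and $f_t(\{1\})=f_t(\{2\})=0$, so that round is not submodular.

**Contributions:**

**i.** We propose RTL, which attains the ratio $0.28$ under noisy full-bandit feedback (Theorem 1). To our knowledge, the only earlier guarantee that applies in this model is the ratio $\frac14$ of a uniformly random set.

**ii.** We prove that the intermediate averages matter: if only the last one is submodular, $\frac14$ is optimal (Theorem 2).

**iii.** We prove that the ratio $\frac12$ is lost. No full-bandit algorithm exceeds $\frac{32}{65}$, even without noise and with unlimited computation (Theorem 3).

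**iv.** With value queries to all past rewards, we attain $0.36$, and we prove that the optimal ratio remains below $\frac12$ (Theorems 4 and 5).

We do not determine the exact optimal ratio for Definition 1 under either kind of feedback.

**Related Work:** Feige et al. (2011) showed that a random set gives ratio $\frac14$ and that a constant improvement on $\frac12$ takes exponentially many queries. Buchbinder et al. (2015) attained $\frac12$. Online, this ratio was attained under full information by Roughgarden and Wang (2018), and under bandit feedback by Niazadeh et al. (2023) and Fourati et al. (2023). The closest result to ours is that of Quinn and Aggarwal (2026), who obtain $\frac12$-regret $\mathcal O((nT)^{2/3})$ for adversarial means with noisy observations. All these online results need the mean of each round to be submodular. For convex losses, Garber et al. (2020) place the structural assumption on the cumulative loss, with the rounds in random order.

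Our thresholds come from the randomized cow-path strategy of Kao et al. (1996). Like Quinn and Aggarwal, we estimate all marginal values from one product sample. Our hard instances use the hidden partitions of Feige et al. and a smoothing step in the style of Vondrák (2013). Hassidim and Singer (2017) flatten a function on typical sets to study erroneous oracles, and Dughmi and Vondrák (2011) use nested partitions to prove limits on truthful mechanisms.

## 2 Problem Statement

Let $\Omega=\{1,\dots,n\}$. The rewards $f_1,\dots,f_T:2^\Omega\to[0,1]$ are independent random functions, with distributions fixed before play. In round $t$ the agent plays $S_t$ and observes $f_t(S_t)$. Write
$$g_t=\mathbb Ef_t,\qquad G_t=\sum_{s\le t}g_s,\qquad OPT\in\arg\max_S G_T(S).$$
Unless stated otherwise, every $G_t$ is submodular. The expected $\alpha$-regret is
$$\mathcal R_\alpha(T)=\alpha\,G_T(OPT)-\mathbb E\sum_{t=1}^T g_t(S_t).$$

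A ratio $\alpha$ is *attainable* if some algorithm guarantees $\mathcal R_\alpha(T)\le \mathrm{poly}(n)\,T^{1-c}$ for a constant $c>0$. Under *full information*, the agent may also evaluate $g_1,\dots,g_t$ after round $t$, using $\mathrm{poly}(n,T)$ evaluations in total.

For $x\in[0,1]^n$, let $R(x)$ contain each arm $i$ independently with probability $x_i$. Put $F_t(x)=\mathbb E\,G_t(R(x))$. This function is multilinear, and all its second derivatives are nonpositive (Calinescu et al., 2011). Thus $\nabla F_t$ is coordinatewise nonincreasing, and $F_t$ is concave along nonnegative directions. Since rewards are nonnegative,
$$0=F_0\le F_1\le\dots\le F_T. \tag{1}$$

## 3 Proposed RTL Algorithm

Let $p=0.53$ and $q=0.47$. RTL includes each arm with probability $p$ or $q$. To choose between them, it estimates the cumulative gains from adding and from removing the arm,
$$a_i(t)=\partial_iF_t(q\mathbf 1),\qquad b_i(t)=-\partial_iF_t(p\mathbf 1).$$
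An arm switches when the gain from switching crosses a threshold. Its threshold is then multiplied by four.

**Algorithm 1 (RTL).** Set $\varepsilon=\min\{1,(n\ln T)^{2/3}T^{-1/3}\}$. Draw $U$ uniformly from $[0,2)$ and put $h_k=4^{k+U}$. Set $\hat a_i=\hat b_i=k_i=0$ for every arm. In round $t$:

1. Set $x_i^t=q$ if $k_i$ is even, and $x_i^t=p$ otherwise.
2. Do one of the following.
   - With probability $1-\varepsilon$, play $R(x^t)$.
   - With probability $\varepsilon/2$, play $S=R(q\mathbf 1)$ and add $\frac{2f_t(S)}{\varepsilon pq}(\mathbb 1[i\in S]-q)$ to each $\hat a_i$.
   - With probability $\varepsilon/2$, play $S=R(p\mathbf 1)$ and add $\frac{2f_t(S)}{\varepsilon pq}(p-\mathbb 1[i\in S])$ to each $\hat b_i$.
3. For each $i$, keep incrementing $k_i$ as long as either $k_i$ is even and $\hat a_i\ge h_{k_i}$, or $k_i$ is odd and $\hat b_i\ge h_{k_i}$.

RTL stores $\mathcal O(n)$ numbers. Its exploration does not depend on the counters, so the estimates are independent of $U$.

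## 4 Regret Analysis

We compare RTL with the point $x^*$ that equals $p$ on $OPT$ and $q$ elsewhere. The agent is misled when an arm of $OPT$ looks worth removing, or when another arm looks worth adding. Define
$$M_i=\max_{0\le t\le T}b_i(t)\quad(i\in OPT),\qquad M_i=\max_{0\le t\le T}a_i(t)\quad(i\notin OPT).$$
The first lemma bounds sums of such maxima, although different arms reach them at different times.

**Lemma 1.** For every $\ell\in(0,1)$ and $P\subseteq\Omega$,
$$\ell\sum_{i\in P}\max_{0\le t\le T}\partial_iF_t(\ell\mathbf 1)\le F_T(\ell\mathbf 1_P),$$
$$\ell\sum_{i\in P}\max_{0\le t\le T}\big(-\partial_iF_t((1-\ell)\mathbf 1)\big)\le F_T(\mathbf 1-\ell\mathbf 1_P).$$

*Proof.* Order $P$ as $i_1,\dots,i_m$ so that the maximizing times satisfy $t_1\le\dots\le t_m$. Let $t_0=0$ and $P_j=\{i_1,\dots,i_j\}$. By multilinearity, (1), and monotonicity of the gradient,
$$\begin{aligned}F_{t_j}(\ell\mathbf 1_{P_j})&=F_{t_j}(\ell\mathbf 1_{P_{j-1}})+\ell\,\partial_{i_j}F_{t_j}(\ell\mathbf 1_{P_{j-1}})\\&\ge F_{t_{j-1}}(\ell\mathbf 1_{P_{j-1}})+\ell\,\partial_{i_j}F_{t_j}(\ell\mathbf 1).\end{aligned}$$
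Sum over $j$ and use $F_{t_m}\le F_T$. The second claim is the first one applied to $S\mapsto G_t(\Omega\setminus S)$. ∎

**Corollary 1.** $F_T(x^*)\ge p^2G_T(OPT)+\frac{q^2}{2}\sum_iM_i$.

*Proof.* Let $\Phi(x,y)=F_T(x\mathbf 1_{OPT}+y\mathbf 1_{\Omega\setminus OPT})$. It is nonnegative and concave in each variable, so
$$\Phi(p,q)\ge p\Phi(1,q)+q\Phi(0,q)\ge p^2\Phi(1,0)+q\Phi(0,q),$$
$$\Phi(p,q)\ge p\Phi(p,0)+q\Phi(p,1)\ge p^2\Phi(1,0)+q\Phi(p,1).$$
Lemma 1 gives $\Phi(0,q)+\Phi(p,1)\ge q\sum_iM_i$. Average the two lines. ∎

Let $\hat a_i(t),\hat b_i(t)$ be the estimates after round $t$. Let $\Delta_i$ be the maximum over $t$ of $|\hat a_i(t)-a_i(t)|$ and $|\hat b_i(t)-b_i(t)|$.

**Lemma 2.** $\mathbb E\Delta_i\le12\sqrt{T/\varepsilon}$.

*Proof.* Conditioning on whether $i\in S$ shows that the increment of $\hat a_i$ in round $t$ has mean $a_i(t)-a_i(t-1)$. Its second moment is at most $2/(\varepsilon pq)\le9/\varepsilon$. Doob's $L^2$ inequality gives $\mathbb E\max_t|\hat a_i(t)-a_i(t)|\le6\sqrt{T/\varepsilon}$. The same holds for $\hat b_i$. ∎

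For the analysis, put $x^{T+1}=x^*$. The *switching cost* of arm $i$ is
$$C_i=\sum_{t\le T:\ x_i^{t+1}>x_i^t}a_i(t)+\sum_{t\le T:\ x_i^{t+1}<x_i^t}b_i(t).$$

**Lemma 3.** Let $\lambda=5/(2\ln4)<1.81$. For $T\ge2$,
$$\mathbb EC_i\le\lambda M_i+\mathcal O\big(\sqrt{T/\varepsilon}\,\log T\big).$$

*Proof.* Label a switch at time $t$ by the value $k$ of the counter at the start of round $t$. Successive switches have strictly increasing labels. The estimates never exceed $5T/\varepsilon\le5T^2$, so there are $\mathcal O(\log T)$ switches.

For an upward switch, $k$ is even and $\hat a_i(t-1)<h_k$. Hence
$$a_i(t)\le a_i(t-1)+1\le h_k+\Delta_i+1.$$
The same bound holds for $b_i(t)$ at a downward switch. By Lemma 2, it remains to bound $\sum_{k\le J}h_k$, where $J$ is the last label. If $J=0$, this sum is below $16$.

Suppose that $J\ge1$ and $i\in OPT$. The last switch ends at $x^*_i=p$, so $J$ is even. The counter has passed the odd value $J-1$, and therefore $h_{J-1}\le\hat M:=\max_{0\le t\le T}\hat b_i(t)$. Let $h$ be the largest number $4^{k+U}\le\hat M$ with $k$ an odd integer, and let $h=0$ if $\hat M=0$. Then
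$$\sum_{k\le J}h_k\le\tfrac{16}{3}h_{J-1}\le\tfrac{16}{3}h.$$
Since $U$ is independent of $\hat M$, the variable $\log_4(\hat M/h)$ is uniform on $[0,2)$ given any $\hat M>0$. Thus
$$\tfrac{16}{3}\,\mathbb E[h\mid\hat M]=\tfrac{8}{3}\hat M\int_0^24^{-v}\,dv=\lambda\hat M.$$
Finally, $\hat M\le M_i+\Delta_i$. For $i\notin OPT$ the last switch is downward, and the same argument applies with $\hat a_i$ and even integers. ∎

**Theorem 1.** If the rewards are submodular on average and $T\ge2$, RTL satisfies
$$\mathcal R_{0.28}(T)\le\mathcal O\big((nT\log T)^{2/3}\big).$$

*Proof.* If $\varepsilon=1$, the bound is at least of order $T$ and is trivial. Otherwise, the expected total reward is at least $\mathbb EW-\varepsilon T$, where
$$W=\sum_{t=1}^T(F_t-F_{t-1})(x^t)=F_T(x^*)-\sum_{t=1}^T\big[F_t(x^{t+1})-F_t(x^t)\big].$$
On $[q,p]^n$ we have $-b_i(t)\le\partial_iF_t\le a_i(t)$. Changing one coordinate at a time therefore gives $W\ge F_T(x^*)-(p-q)\sum_iC_i$. By Corollary 1 and Lemma 3,
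$$\mathbb EW\ge p^2G_T(OPT)+\Big(\frac{q^2}{2}-(p-q)\lambda\Big)\sum_iM_i-\mathcal O\big(n\sqrt{T/\varepsilon}\,\log T\big).$$
The middle term is nonnegative, because $M_i\ge0$ and $q^2/2>0.11>0.06\cdot1.81$. Since $p^2>0.28$, the choice of $\varepsilon$ finishes the proof. ∎

## 5 Limits on the Ratio

In every hard instance, $\Omega$ is split uniformly at random into $d$ *blocks* with fixed rational proportions $w_1,\dots,w_d$. Rewards are noiseless functions of $z(S)\in[0,1]^d$, the fractions of the blocks that $S$ contains. Call a smooth function of $z$ *DR* if all its second derivatives are nonpositive. A DR function defines a submodular set function.

A *view* groups the blocks into classes. Its operator $\Pi$ replaces each coordinate by the weighted mean over its class. This is an orthogonal projection for the norm $\|z\|^2=\sum_jw_jz_j^2$.

**Lemma 4.** Split the horizon into stages $0,\dots,L$, with successively finer views $\Pi_0,\dots,\Pi_L$. Suppose that every value observable in stage $k$ has the form $h(z(S))$, where $h$ does not depend on the random split and $h(z)=h(\Pi_kz)$ whenever $\|z-\Pi_kz\|\le\delta$. Let the agent play or evaluate at most $Q$ sets. Then, with probability at least $1-2dQe^{-2\delta^2n\min_jw_j}$, every set used in any stage $k$ satisfies $\|z-\Pi_kz\|\le\delta$.

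*Proof.* Fix the agent's coins, and consider the run in which stage $k$ is answered with $h(\Pi_kz(S))$. In this run, the sets used in stage $k$ are determined by which arms lie in each class of view $k$. Given this information, each block is a uniformly random subset of its class. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) and a union bound prove the claim for this run. On that event the true run coincides with it. ∎

We apply the lemma with $d$, $L$ and $\delta$ fixed, and with $T$ an arbitrarily large polynomial in $n$. The failure probability then tends to zero. So a ratio is unattainable if the regret on the good event is at least a constant times $T$.

**Theorem 2.** If only $G_T$ is required to be submodular, the largest attainable ratio is $\frac14$ under both kinds of feedback.

*Proof.* Uniformly random sets earn $F_T(\frac12\mathbf 1)\ge\frac14G_T(OPT)$ (Feige et al., 2011).

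For the converse, take two equal blocks and put $s=(z_1+z_2)/2$ and $r=(z_1-z_2)/2$. Let
$$D=z_1(1-z_2)=s(1-s)+r+r^2.$$
Define $h=\max\{s(1-s)-2\delta,0\}$ if $|r|\le\delta$, and $h=D$ otherwise. Then $0\le D-h\le4\delta$. Use $h$ for the first half of the rounds and $D-h$ for the second half. The total $\frac T2D$ is submodular and has maximum $\frac T2$.

Apply Lemma 4 with one class in the first stage and two in the second. On the good event the agent earns at most $\frac T2(\frac14+4\delta)$, and $\delta$ is arbitrary. ∎

When all running sums must be submodular, the flattening has to be gradual. Fix a smooth nondecreasing function $\chi_*$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For small $\eta>0$, put
$$\chi^{(j)}(r)=\chi_*(j+\eta\ln r),\qquad \chi^{(j)}(0)=0.$$
This cutoff rises from $0$ to $1$ on $[e^{-j/\eta},e^{-(j-1)/\eta}]$. If $r$ is the norm of a fixed linear function of $z$, then
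$$\nabla\chi^{(j)}(r)=\mathcal O(\eta/r),\qquad\nabla^2\chi^{(j)}(r)=\mathcal O(\eta/r^2). \tag{2}$$

Call $H$ *balanced* for $\Pi$ if $\nabla H(\Pi z)\cdot(z-\Pi z)=0$ for all $z$. This holds if, at each point $\Pi z$, the partial derivatives within each class are proportional to the block sizes.

**Theorem 3.** Under full-bandit feedback, no ratio above $\frac{32}{65}$ is attainable for rewards that are submodular on average.

*Proof.* Take $w=(3,1,3,1)/8$ and write $c(u,v)=u+v-2uv$. Define
$$H_0=18c(z_1,z_3)+3c(z_2,z_2)+3c(z_4,z_4),$$
$$\begin{aligned}H_1={}&9c(z_1,z_2)+9c(z_3,z_4)-3c(z_2,z_2)-3c(z_4,z_4)\\&+3z_1(1-z_3)+z_2(1-z_4).\end{aligned}$$
Both $H_0$ and $H_0+H_1$ are DR. Since $c(u,v)\ge\min\{v,1-v\}\ge\frac12c(v,v)$, we have $H_1\ge0$. At $z^*=(1,0,0,1)$, the sum $H_0+H_1$ equals $39$.

*What the agent sees.* Let $\Pi_0z=(s,s,s,s)$ and $\Pi_1z=(u,u,v,v)$, where $s=\sum_jw_jz_j$, $u=(3z_1+z_2)/4$ and $v=(3z_3+z_4)/4$. Then
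$$\nabla H_0(\Pi_0z)=6(1-2s)(3,1,3,1),\qquad\nabla H_1(\Pi_1z)=(3\xi,\xi,3\xi',\xi'),$$
with $\xi=4-6u-v$ and $\xi'=3-6v-u$. So $H_k$ is balanced for $\Pi_k$. The functions $\bar H_k=H_k\circ\Pi_k$ are DR, and
$$\bar H_0=48s(1-s)\le12,$$
$$\bar H_1=12u(1-u)+12v(1-v)+4u(1-v)\le7.2.$$
The last bound follows from $4u(1-v)\le2u^2+2(1-v)^2$ and $12x-10x^2\le3.6$.

*Smoothing.* Put $r_k=\|z-\Pi_kz\|$ and $\chi_k=\chi^{(2)}(r_k)$, and let
$$\tilde H_k=\chi_kH_k+(1-\chi_k)\bar H_k\ge0.$$
By balancedness, $H_k-\bar H_k$ is a quadratic form in $z-\Pi_kz$. It is therefore $\mathcal O(r_k^2)$, with gradient $\mathcal O(r_k)$. By (2), for $\theta\in[0,1]$ the Hessian of $\tilde H_0+\theta\tilde H_1$ equals
$$\begin{aligned}&(\chi_0-\theta\chi_1)\nabla^2H_0+\theta\chi_1\nabla^2(H_0+H_1)\\&\quad+(1-\chi_0)\nabla^2\bar H_0+\theta(1-\chi_1)\nabla^2\bar H_1+\mathcal O(\eta).\end{aligned}$$
All four coefficients are nonnegative, because $r_1\le r_0$. Every second derivative of $s(1-s)$ is at most $-1/32$. Hence $\tilde H_0+C\eta\,s(1-s)+\theta\tilde H_1$ is DR for an absolute constant $C$.

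*The instance.* Use the reward $(\tilde H_0+C\eta\,s(1-s))/22$ for the first half of the rounds and $\tilde H_1/22$ for the second half. For small $\eta$ these rewards lie in $[0,1]$, and every running sum is submodular. Both cutoffs equal $1$ at $z^*$, so $G_T(OPT)\ge39T/44$.

Lemma 4 applies with $\delta=e^{-2/\eta}$. On its good event the agent earns at most $(19.2+C\eta)T/44$. Since $19.2/39=32/65$ and $\eta$ is arbitrary, the theorem follows. ∎

**Remark 1.** The proof also covers agents that evaluate the current reward at polynomially many sets in each round. It does not cover full information, because $H_0$ is not balanced for $\Pi_1$. An agent in the second stage could learn the blocks by querying the first reward again.

## 6 Full-information Feedback

Access to past rewards lets the agent maximize a regularized cumulative reward. Lemma 1 bounds the cost of a regularizer that makes this problem concave.

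**Theorem 4.** Under full information, a polynomial-time algorithm has $\mathcal R_{0.36}(T)\le\mathcal O(n\sqrt T)$ for rewards that are submodular on average.

This access still does not restore the offline ratio.

**Theorem 5.** There is an absolute constant $c_0>0$ such that, under full information, no ratio above $\frac12-c_0$ is attainable for rewards that are submodular on average.

The proofs are in Appendices A and B. The constant $c_0$ that we obtain is extremely small, so Theorem 5 is a qualitative separation.

## 7 Conclusion

Averaging over noise preserves the ratio $\frac12$, whereas averaging over time does not. Submodular running averages still allow an agent to beat the random set, and a submodular final average alone does not. For rewards that are submodular on average, the optimal ratio lies in $[0.28,\frac{32}{65}]$ under full-bandit feedback and in $[0.36,\frac12)$ under full information. The exact values, and whether they differ, remain open.

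## Appendix A. Proof of Theorem 4

Let $\theta$ be uniform on $[\frac14,\frac34]$. For $u\in[-0.15,0.15]^n$, define
$$J_t(u)=\mathbb E_\theta F_t(\theta\mathbf 1+u),\qquad\Psi_t(u)=J_t(u)-\sum_i\kappa_i(t)u_i^2,$$
where
$$\kappa_i(t)=\sqrt T+\max_{0\le s\le t}\partial_iF_s(0.1\cdot\mathbf 1)+\max_{0\le s\le t}\big(-\partial_iF_s(0.9\cdot\mathbf 1)\big).$$
In round $t$, play $R(\theta\mathbf 1+u^t)$ with a fresh $\theta$, where $u^t$ maximizes $\Psi_{t-1}$.

*Concavity.* The Hessian of $F_t$ is symmetric with nonpositive entries. Hence, at $\theta\mathbf 1+u$,
$$v^\top\nabla^2F_t\,v\le-\sum_iv_i^2\sum_j\partial_{ij}F_t=-\sum_iv_i^2\,\frac{d}{d\theta}\partial_iF_t.$$
Integrate against the density $2$ of $\theta$. All the points involved lie in $[0.1,0.9]^n$, so $v^\top\nabla^2J_t\,v\le2\sum_iv_i^2(\kappa_i(t)-\sqrt T)$. Thus $\Psi_t$ is $2\sqrt T$-strongly concave.

*Following the leader.* We use the argument of Kalai and Vempala (2005). Each $\kappa_i$ grows by at most $2$ per round, so $\psi_t=\Psi_t-\Psi_{t-1}$ is $2\sqrt n$-Lipschitz. Strong concavity gives $\|u^{t+1}-u^t\|_2\le\sqrt{n/T}$. Since $\kappa_i$ is nondecreasing, the expected reward in round $t$ is at least
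$$\psi_t(u^t)\ge\psi_t(u^{t+1})-\frac{2n}{\sqrt T}\ge\max\Psi_t-\max\Psi_{t-1}-\frac{2n}{\sqrt T}.$$
As $\max\Psi_0=0$, the total is at least $\max\Psi_T-2n\sqrt T$.

*The ratio.* Let $u^*$ equal $0.15$ on $OPT$ and $-0.15$ elsewhere, and take $\Phi$ from Corollary 1. Lemma 1 with $\ell=0.1$ and $P=\Omega$ gives
$$\Psi_T(u^*)\ge\mathbb E\,\Phi(\theta+0.15,\theta-0.15)-0.225\big[\Phi(0.1,0.1)+\Phi(0.9,0.9)\big]-n\sqrt T.$$
Write $\Phi(x,y)=x(1-y)G_T(OPT)+D(x,y)$. The function $D$ is concave in each variable and nonnegative at the corners of $[0,1]^2$, so $D\ge0$.

On $[0.1,0.9]^2$, the function $D$ dominates the bilinear interpolation of its corner values. At $(\theta+0.15,\theta-0.15)$, the corners $(0.1,0.1)$ and $(0.9,0.9)$ each have expected weight $(0.55\cdot0.25+\frac1{48})/0.64>0.225$. So $D$ contributes a nonnegative amount. The remaining coefficient of $G_T(OPT)$ is
$$0.65^2-\tfrac1{48}-0.225\cdot0.18>0.36.$$

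*Computation.* Sampling estimates $\kappa_i(t)$ and $\nabla J_t$ to any inverse-polynomial accuracy. Projected gradient ascent then finds a point within $1/T$ of $u^t$, with probability at least $1-1/T$, in polynomial time. Playing these points adds $\mathcal O(\sqrt n)$ to the regret. ∎

## Appendix B. Proof of Theorem 5

We use the coordinates $y=2z-\mathbf 1\in[-1,1]^d$.

### B.1 From smooth functions to hard instances

**Lemma 5.** Let $\Pi_0,\dots,\Pi_L$ be successively finer views. Let $0=\Gamma_{-1}\le\Gamma_0\le\dots\le\Gamma_L$ be smooth DR functions, with $\Gamma_k$ balanced for $\Pi_l$ whenever $k\le l$. Put
$$V=\sum_{k=0}^L\max_y\,(\Gamma_k-\Gamma_{k-1})(\Pi_ky).$$
If $o$ is a vertex with $\Gamma_L(o)>0$, no ratio above $V/\Gamma_L(o)$ is attainable under full information.

*Proof.* Let $\Pi_{L+1}$ be the identity. For $0\le l\le L$, put
$$r_l=\|\Pi_{l+1}y-\Pi_ly\|,\qquad\chi_l=\chi^{(L+2-l)}(r_l),\qquad\sigma_l=1-\prod_{j=l}^L(1-\chi_j).$$
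The cutoff $\chi_l$ rises on $[\delta_l,\delta_{l+1}]$, where $\delta_l=e^{-(L+2-l)/\eta}$. Define
$$\tilde\Gamma_k=\Gamma_k\circ\Pi_k+\sum_{l=k}^L\sigma_l\,\big(\Gamma_k\circ\Pi_{l+1}-\Gamma_k\circ\Pi_l\big).$$
Constants below may depend on the $\Gamma_k$ and the views, but not on $\eta$.

By balancedness and Taylor's formula, the $l$th difference is $\mathcal O(r_l^2)$, with gradient $\mathcal O(r_l)$. If $r_l\ge\delta_{l+1}$, then $\sigma_l=1$ and its derivatives vanish. Otherwise, a cutoff $\chi_j$ with $j>l$ has nonzero derivatives only when $r_j\ge\delta_j>r_l$. So $\sigma_l$ satisfies (2) with $r=r_l$.

It follows that $\tilde\Gamma_k=\Gamma_k+\mathcal O(\eta)$. Since $\sigma_l$ is nonincreasing in $l$, the Hessian of $\tilde\Gamma_k$ is within $\mathcal O(\eta)$ of a convex combination of the Hessians of the DR functions $\Gamma_k\circ\Pi_l$.

Add $C\eta(k+2-s^2)$ to $\tilde\Gamma_k$, where $s=\sum_jw_jy_j$, and set $\tilde\Gamma_{-1}=0$. For a large constant $C$, the resulting functions are DR and nondecreasing in $k$. Use $L+1$ stages of equal length. In stage $k$, the reward is $\tilde\Gamma_k-\tilde\Gamma_{k-1}$, scaled into $[0,1]$ by a common constant. Every running sum is a nonnegative combination of two consecutive $\tilde\Gamma_k$, so it is submodular.

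If $\|y-\Pi_ky\|\le\delta_0$, then $\chi_l=0$ for all $l\ge k$. Hence $\tilde\Gamma_j(y)=\tilde\Gamma_j(\Pi_ky)$ for all $j\le k$, and Lemma 4 applies even to queries about past rewards. On its good event, the agent earns at most a fraction $V/\Gamma_L(o)+\mathcal O(\eta)$ of the optimum. ∎

### B.2 A function of two variables

**Lemma 6.** Let $N\ge100$ and $\gamma=1+1/N$. There is a function $K_N$ on $[-1,1]^2$ with
$$K_N(u,u)=|u|^\gamma,\qquad2K_N(0,u)=(1-1/N)|u|^\gamma.$$
It is a uniform limit of smooth symmetric functions whose second derivatives are nonnegative and whose first derivatives lie in $[-1,1]$.

*Proof.* On the cone $u\ge|v|$, put
$$K_N(v,u)=\big(1-\tfrac\gamma2\big)u^\gamma+\tfrac\gamma2\,vu^{\gamma-1}.$$
Extend it continuously to the plane by $K_N(v,u)=K_N(u,v)=K_N(-v,-u)$. The two identities are immediate. Inside the cone,
$$\partial_{vv}K_N=0,\qquad\partial_{vu}K_N=\tfrac\gamma2(\gamma-1)u^{\gamma-2},$$
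$$\partial_{uu}K_N=\tfrac\gamma2(\gamma-1)(2-\gamma)u^{\gamma-3}(u-v),$$
all of which are nonnegative. Both first derivatives are at most $\frac\gamma2u^{\gamma-1}$ in absolute value.

The two first derivatives agree on $v=u$, so the gradient is continuous across that line. Reflection in the line $v=-u$ preserves $K_N$. Along that line, on the side $u+v>0$, the sum of the first derivatives is $\gamma(2-\gamma)|u|^{\gamma-1}\ge0$. Hence both derivatives jump upward on entering this side. All second derivatives are therefore nonnegative as distributions. Convolution with a narrow radial kernel gives the approximations. ∎

### B.3 The construction

By Lemma 5, it suffices to find functions with $V<\frac12\Gamma_L(o)$.

*Blocks and views.* Let $L=10^{300}-6$. Split $\Omega$ into three equal parts $Z,A_0,A_0'$. For $1\le k\le L$, halve $A_{k-1}$ into $A_k$ and $B_k$, and do the same for the primed sets. Halve each of $Z,B_k,B_k'$ into a $+$ block and a $-$ block. The remaining blocks are $A_L$ and $A_L'$. View $k$ has the classes $Z,B_1,\dots,B_k,A_k$ and $B_1',\dots,B_k',A_k'$.

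Let $\zeta,u_k,v_k$ be the means of $y$ over $Z,A_k,B_k$. Let $\zeta^\pm,v_k^\pm$ be the coordinates of the halves, with analogous primed notation.

The vertex $o$ selects all $+$ blocks and $A_L$. The *mirror* of $B_k^\pm$ is $B_k'^{\mp}$, and the mirror of $A_L$ is $A_L'$. Thus $o$ selects one block of each mirror pair, and it selects a fraction $(1+2^{k-L})/2$ of $A_k$.

*Components.* For each $N\in\{10^{300},10^{299},\dots,10^2\}$, call stage $L+6-N$ a *start* with parameter $N$. There are $299$ starts, the first being stage $0$. The next start, if there is one, comes $0.9N$ stages later.

For $0\le k<L$, let $k_0\le k$ be the latest start and $N$ its parameter. Put
$$\phi_k=-2^{-k}(1-1/N)^{k-k_0}\big[K_N(v_{k+1},u_{k+1})+K_N(v'_{k+1},u'_{k+1})\big],$$
and set $\phi_{-1}=\phi_L=0$. In the instance we use the smooth approximations from Lemma 6. We compute values with $K_N$ itself, at an arbitrarily small error in $V$.

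If $k$ is a start, let $D_k$ be $2^{-k}/25$ times the size-weighted mean of $(1+y_\beta)(1-y_{\beta'})$ over the blocks $\beta\subseteq A_k$, where $\beta'$ is the mirror of $\beta$. Otherwise let $D_k=0$.

For $k<L$, let $E_k=4(2-\zeta u_0-\zeta u_0')$. To obtain $E_L$, expand $u_0=\sum_{j=1}^L2^{-j}v_j+2^{-L}u_L$ and replace each $\zeta v_j$ by $\frac12(\zeta^+v_j^-+\zeta^-v_j^+)$. Treat $u_0'$ in the same way.

For a large constant $M$, define
$$\begin{aligned}\Gamma_k={}&(1-\zeta^+\zeta^-)\big((k+1)M+\phi_k\big)+E_k+\sum_{j\le k}D_j\\&+M\sum_{j=1}^k\big(2-v_j^+v_j^--v_j'^+v_j'^-\big).\end{aligned}$$

*The functions are DR.* For large $M$, the only second derivatives of a summand that can be positive are those of the first term, for $k<L$, in $\zeta^\pm$ and a block $\beta$ outside $Z$. By Lemma 6, these are at most $2|\beta|/|A_0|$. The corresponding derivative of $E_k$ is $-2|\beta|/|A_0|$.

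*They are nondecreasing in $k$.* We have $E_0\ge0$, $D_k\ge0$, and
$$|E_L-E_{L-1}|\le4|\zeta^+-\zeta^-|\le4(1-\zeta^+\zeta^-).$$
The $\phi_k$ are bounded. So the term $M(1-\zeta^+\zeta^-)$, added at every stage, dominates all negative changes.

*They are balanced.* Let $k\le l$. The function $\phi_k$ is balanced for $\Pi_k$ by symmetry, and for $l>k$ it depends only on $\Pi_ly$. Each $D_j$ with $j\le k$ is balanced because mirroring maps classes to classes. For the other terms and factors, the partial derivatives at $\Pi_ly$ are proportional to block sizes within each class. Sums and products preserve balancedness.

*The value at $o$.* At a start, $D_k(o)=\frac2{25}(2^{-k}+2^{-L})$. Also $E_L(o)=16-8\cdot2^{-L}$. Hence
$$\tfrac12\Gamma_L(o)=(3L+1)M+8-4\cdot2^{-L}+\sum_{k\text{ a start}}\frac{2^{-k}+2^{-L}}{25}. \tag{3}$$

*The visible value.* On view $k\ge1$, the part of $\Gamma_k-\Gamma_{k-1}$ involving $M$ is $M(3-\zeta^2-v_k^2-v_k'^2)$. For $k=0$ it is $M(1-\zeta^2)$. The other terms are continuous and independent of $M$. So, with an error that vanishes as $M\to\infty$, we may maximize with these squared variables set to zero.

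The $M$ terms then contribute $(3L+1)M$ in total. The $E$ terms contribute $8$, because $E_L=E_{L-1}$ on view $L$. It remains to bound $\phi_k-\phi_{k-1}+D_k$.

**Case 1** ($k<L$ is not a start). By the two identities of Lemma 6, $\phi_k=\phi_{k-1}$. The contribution is zero.

**Case 2** ($k$ is a start with parameter $N$). If the previous start has parameter $N'$, then $(1-1/N')^{0.9N'}\le e^{-0.9}<0.41$. Hence
$$-\phi_{k-1}\le0.41\cdot2^{-k}(|u_k|+|u_k'|),$$
which also holds for $k=0$. Moreover, $D_k\le\frac{2^{-k}}{25}(1+2|u_k|+2|u_k'|)$. The contribution is therefore at most
$$2^{-k}\Big[\tfrac1{25}+\sum_{u\in(u_k,u_k')}\big(\tfrac12|u|-|u|^{1+1/N}\big)\Big].$$
Each of the two summands is positive only when $|u|<2^{-N}$, so each is at most $2^{-N-1}$. Since $k+N=L+6$, the contribution is at most $2^{-k}/25+2^{-L}/64$.

**Case 3** ($k=L$). The contribution is $-\phi_{L-1}\le2\cdot2^{-L}$.

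Comparing with (3), we obtain, up to an arbitrarily small error,
$$\tfrac12\Gamma_L(o)-V\ge2^{-L}\Big[299\Big(\frac1{25}-\frac1{64}\Big)-6\Big]>2^{-L}.$$
Fix the smooth approximations and $M$ so that the error is below $2^{-L}$. Then $V/\Gamma_L(o)$ is an absolute constant smaller than $\frac12$, and Lemma 5 completes the proof. ∎
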